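# Maximum Rank Aggregation with Outliers: The Limit of Accuracy under the Mallows Model

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum rank aggregation with outliers* asks for a ranking of $n$ candidates whose largest Kendall-tau distance to $s$ input rankings is as small as possible, once a $\delta$ fraction of the inputs has been set aside. Alvin and Chakraborty (FSTTCS'23) considered inputs that are drawn from a *Mallows model* and then altered by an adversary in a fraction $\delta<1/2$ of the entries. For every fixed $\varepsilon>0$ and sufficiently many samples, they gave a polynomial-time $(1+\varepsilon)$-approximation.

We determine how fast $\varepsilon$ may tend to zero. Let the dispersion and $\delta$ be fixed rationals, let $\log^2 n\le s\le \mathrm{poly}(n)$, and let $s$ and $\varepsilon$ depend regularly on $n$. Assuming the randomized Exponential Time Hypothesis, the best accuracy attainable in polynomial time is $\varepsilon=\Theta(\sqrt{\log s/n})$. For $s\ge n$, we also determine the running time below this threshold. It is $\exp(\widetilde\Theta(\min\{1/(\varepsilon^2n),\sqrt n\}))$, and for an exact solution it is $n^{\Theta(\sqrt{n\log n})}$. The lower bounds hold even if the algorithm is told the hidden ranking.

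**Keywords and phrases** Rank Aggregation, Center with Outliers, Mallows Model, Hardness of Approximation, Exponential Time Hypothesis

## 1 Introduction

A consensus ranking is often required to stay close to every ranking that it summarizes. Under the *Kendall-tau distance*, which counts the pairs on which two rankings disagree, this requirement gives the *maximum rank aggregation*, or *center*, problem. It is NP-hard already for four rankings [5, 12]. Since a single dishonest input can dictate the answer, it is natural to let the solution disregard a $\delta$ fraction of the inputs as *outliers*.

Alvin and Chakraborty [2] studied this problem under the Mallows model [20], in which the inputs are independent noisy copies of a hidden ranking $\pi$. They allowed an adversary to inspect the samples and replace a fraction $\delta<1/2$ of them. For fixed model parameters, their algorithm finds a $(1+\varepsilon)$-approximate center with outliers from $\mathrm{poly}(1/\varepsilon)\log n$ samples, in time $n^{\mathrm{poly}(\log(1/\varepsilon))}$ [2, Theorem 13].

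That guarantee is for fixed $\varepsilon$, because the analysis discards additive terms of order $o(n)$. Still, the mild dependence on $\varepsilon$ invites a stronger conclusion. The optimum is an integer of order $n$, so the same time bound for all $\varepsilon$ would give an exact solution in quasi-polynomial time. One might even hope for polynomial time, which is possible for the median of uncorrupted Mallows samples [7]. This paper asks how much of this improvement is possible.

### 1.1 Our Contribution

Throughout, we fix a rational dispersion $\phi\in(0,1)$, a rational $\delta\in(0,1/2)$, and a constant $B\ge1$. All other constants may depend on these three. The sample size satisfies
$$\log^2 n\le s\le n^B .$$
For the lower bounds, $s=s(n)$ and $\varepsilon=\varepsilon(n)$ must be *regular*: they are computable in time $\mathrm{poly}(n)$, and for large $n$ they change by a factor of at most $2$ from $n$ to $n+1$.

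▶ **Theorem 1.** *Assume the randomized Exponential Time Hypothesis (ETH). There is a constant $c>0$ such that the following holds for all regular $s$ and $\varepsilon$ with $\log^2n\le s\le n^B$ and $0<\varepsilon\le c\sqrt{\log s/n}$. Let*
$$\tau=\min\left\{\frac{\log^2 s}{\varepsilon^2 n},\ \sqrt{n\log s},\ \frac{s^{2/3}}{\log n}\right\}.$$
*No algorithm with running time $O(n^{c\tau})$ finds a $(1+\varepsilon)$-approximate center with outliers of a $(\pi,\phi,\delta)$-corrupted sample of size $s$ with probability at least $2/3$, for all large $n$ and against every adversary. This remains true if the algorithm is given $\pi$. Since $\tau\to\infty$, polynomial time is impossible.*

We complement this with three algorithms.

▶ **Theorem 2.** *There is a constant $C$ such that, given a $(\pi,\phi,\delta)$-corrupted sample of size $\log^2n\le s\le n^B$ with $\pi$ unknown, each of the following can be computed with probability $1-o(1)$:*

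1. *a $(1+C\sqrt{\log s/n})$-approximate center with outliers, in polynomial time;*
2. *an optimal center with outliers, in time $n^{O(\sqrt{n\log s})}$;*
3. *for any $0<\varepsilon\le C\sqrt{\log s/n}$, a $(1+\varepsilon)$-approximate center with outliers, in time $n^{O(\log^6 n/(\varepsilon^2n))}$.*

Under the hypotheses of Theorem 1, the limit of polynomial time is therefore $\varepsilon=\Theta(\sqrt{\log s/n})$. In particular, *more samples can make the problem harder*. The accuracy $(\log n)^{1/4}/\sqrt n$ is attainable in polynomial time for $s=\lceil\log^2n\rceil$, but not for $s=n$.

For $n\le s\le n^B$, the two theorems give the following picture, with suitable constants $c',C'$.

| Accuracy | Upper bound | Lower bound (randomized ETH) |
|---|---|---|
| $\varepsilon\ge C'(\log n/n)^{1/2}$ | $n^{O(1)}$ | – |
| $(\log n/n)^{3/4}\le\varepsilon\le c'(\log n/n)^{1/2}$ | $n^{O(\log^6n/(\varepsilon^2n))}$ | $n^{\Omega(\log^2n/(\varepsilon^2n))}$ |
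| $0\le\varepsilon\le(\log n/n)^{3/4}$ | $n^{O(\sqrt{n\log n})}$ | $n^{\Omega(\sqrt{n\log n})}$ |

The obstacle to a lower bound is that most of the input is honest. As we show, this confines every optimal center to within $O(K)$ swaps of $\pi$, where $K=\sqrt{n\log s}$ (Theorem 6). A hard instance must fit inside this small ball and still have a visible effect on the objective.

Our adversary achieves this in two steps (Theorem 9). First, it keeps the $m$ honest samples farthest from $\pi$ and replaces the next $\lfloor\delta s\rfloor$. This leaves a gap of order $K$ between those $m$ samples and the other honest ones. A good center must discard the $m$ distant samples, so it is forced to accept $m$ of the adversary's rankings instead. Second, the adversary arranges that accepting $m$ of its rankings amounts to finding a large independent set. The vertices are encoded by random sign vectors on a common collection of swaps. With $k$ swaps, one can then move $\Omega(\Delta)$ closer to each of $\Theta((k/\Delta)^2\log n)$ vertices at once. Disjoint encodings would allow only $O(k/\Delta)$ vertices, and the quadratic gain is what makes the bound nearly tight.

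For the algorithms, we compute a polynomial-size list containing $\pi$ and search around its members. The main ingredient of part 3 is a dynamic program that approximately lists all vectors of distances to the inputs (Lemma 15).

### 1.2 Related Works

The closest work is [2]. We know of no earlier lower bound for its problem on corrupted Mallows samples. Two of its ideas reappear here: bounding the radius from below by an average distance, and trying logarithmic-size subsamples. We prove the probabilistic estimates afresh, since we need them uniformly over subsets chosen after the sample is seen.

Liu and Moitra [17] estimate the parameters of a Mallows model in polynomial time under the same contamination, for $\delta<0.1$. Theorem 1 concerns a difficulty that remains after the parameters are known exactly. Recent worst-case results include NP-hardness of the Kendall-tau median for three rankings [19, 21] and inapproximability of the Ulam median and center [4]. Those reductions control the whole input.

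For strings, Boucher et al. [6] proved hardness results for center problems with outliers, and Cygan et al. [8] excluded time $f(\varepsilon)n^{o(1/\varepsilon)}$ for Closest String under ETH. The nearest precedent for our quadratic exponent is due to Diakonikolas, Kane and Manurangsi [10]. Under Gap-ETH, they exclude time $f(1/\gamma)d^{o(1/\gamma^2)}$ for proper agnostic learning of $d$-dimensional halfspaces with $L_\infty$ margin $\gamma$. Our gadgets can also be read as linear constraints with a margin. Our reduction is different, uses only ETH, and works in the presence of a random honest majority.

We borrow several standard tools. Lemma 7 combines Janson's use of Hölder's inequality [15] with the left and right inversion counts that are also used in [17]. Lemma 10 is a discrete relative of the fact that random sign polytopes contain large convex bodies [16]. Section 5 uses the usual grouping reduction from 3-coloring [18]. Lemma 15 combines sparse sampling [1] with the trimming of dynamic programs [13]; sampling was applied to dense ordering problems in [3].

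## 2 Preliminaries

Logarithms are natural unless a base is shown, and $n$ is assumed to be sufficiently large. We write $a\prec_\sigma b$ if the ranking $\sigma$ of $[n]$ places $a$ before $b$. In the analysis, we name the candidates so that $\pi$ is the identity. Let
$$\mathrm{Inv}(\sigma)=\{(a,b): a<b,\ b\prec_\sigma a\}$$
be the set of pairs *inverted* by $\sigma$. The Kendall-tau distance $d(\sigma,Y)$ is the size of the symmetric difference of $\mathrm{Inv}(\sigma)$ and $\mathrm{Inv}(Y)$. Thus
$$d(\sigma,Y)=d(\pi,Y)+|\mathrm{Inv}(\sigma)|-2|\mathrm{Inv}(\sigma)\cap\mathrm{Inv}(Y)|.\tag{1}$$
We use the abbreviations
$$z=\lfloor\delta s\rfloor,\qquad \gamma=1-2\delta,\qquad K=\sqrt{n\log s},\qquad p=\frac{\phi}{1+\phi},\qquad \kappa=\frac12-p>0.$$

**Mallows model and outliers**

The Mallows model $M(\pi,\phi)$ gives each ranking $X$ probability proportional to $\phi^{d(\pi,X)}$.

▶ **Definition 3** (Corrupted sample [2, 17]). *Draw $X_1,\dots,X_s$ independently from $M(\pi,\phi)$. An adversary who sees them replaces at most $z$ by rankings of its choice and reorders the list. The result $S$ is a* $(\pi,\phi,\delta)$-corrupted sample. *Its entries are counted with multiplicity.*

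▶ **Definition 4** (Center with outliers [2]). *Let $\mathtt{Obj}_\delta(S,\sigma)$ be the least radius of a ball around $\sigma$ that contains at least $s-z$ entries of $S$. Let $\mathsf{OPT}_\delta(S)$ be its minimum over all rankings $\sigma$. A ranking with $\mathtt{Obj}_\delta(S,\sigma)\le(1+\varepsilon)\mathsf{OPT}_\delta(S)$ is a* $(1+\varepsilon)$-approximate center with outliers.

For $X\sim M(\pi,\phi)$, let $L_b$ be the number of inverted pairs whose larger member is $b$. Let $R_a$ be the number whose smaller member is $a$. The following properties are standard.

▶ **Fact 5.**

1. *The $L_b$ are independent, and $\Pr[L_b=j]=\phi^j/(1+\phi+\dots+\phi^{b-1})$ for $0\le j<b$. The vector $(R_n,\dots,R_1)$ has the same distribution as $(L_1,\dots,L_n)$.*
2. *Each pair is inverted with probability at most $p$.*
3. *The orders that $X$ induces on disjoint intervals of candidates are mutually independent.*

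**Proof.** The statement about the $L_b$ is the Repeated Insertion model [11]. Reversing $X$ and renaming each $a$ as $n+1-a$ preserves the distribution and exchanges the two vectors.

For part 2, exchanging the members of an inverted pair is an injection that reduces the number of inversions. Hence the pair is at most $\phi$ times as likely to be inverted as not.

For part 3, condition on the set of ranks occupied by each interval and on the ranks of all other candidates. This fixes the number of inversions that do not lie inside one of the intervals. The remaining weight is a product with one factor per interval, and these factors do not depend on the conditioning. ◀

Put $D_i=d(\pi,X_i)$ and $\mu=\mathbb E[D_i]$. Each $D_i$ is distributed as $\sum_bL_b$. The $L_b$ have uniformly exponential tails, and for $b\ge2$ they take each of the values $0,1$ with probability at least $\phi(1-\phi)$. So $\mu$ and $\mathrm{Var}[D_i]$ are both $\Theta(n)$.

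**Exponential Time Hypothesis**

Randomized ETH states that, for some constant $c_*>0$, 3-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{c_*N})$. We use the following consequence of sparsification [14, 18]: for some $c_0>0$, no bounded-error algorithm decides 3-colorability of graphs with $h$ vertices and edges in total in time $O(2^{c_0h})$.

## 3 Localizing a Center

In this section, we show that no adversary can move a good center far from $\pi$.

▶ **Theorem 6.** *There are constants $C_1,C_2$ and an event $\mathcal G$ of probability $1-o(1)$, depending only on $X_1,\dots,X_s$, on which the following holds. For every corruption $S$ and every ranking $\sigma$,*
$$\mathtt{Obj}_\delta(S,\sigma)\ge\mu+\kappa\, d(\pi,\sigma)-C_2\sqrt n\qquad\text{and}\qquad \mathtt{Obj}_\delta(S,\pi)\le\mu+C_1K.$$
*Moreover, at most $z$ indices $i$ have $D_i>\mu+C_2\sqrt n$.*

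Moving from $\pi$ to $\sigma$ increases the distance to a typical sample, because that sample inverts fewer than half of the pairs in $\mathrm{Inv}(\sigma)$. We need this for all $\sigma$ and all large subsets of the samples simultaneously. We therefore begin with an exponential moment bound that does not depend on $n$.

▶ **Lemma 7.** *For every $\xi>0$ there is $\lambda=\lambda(\phi,\xi)>0$ such that every set $P$ of pairs satisfies*
$$\mathbb E\,e^{\lambda|P\cap\mathrm{Inv}(X)|}\le e^{\lambda(p+\xi)|P|}.$$

**Proof.** Choose $\theta>0$ with $\phi e^\theta<1$ and $p(e^\theta-1)\le\theta(p+\xi/3)$. Then choose an integer $\ell\ge1$ with $\sum_{j>\ell}(\phi e^\theta)^j\le\theta\xi/3$. Call a pair $(a,b)$ *short* if $b-a\le2\ell$, and *long* otherwise.

Split the short pairs of $P$ into $\chi=2\ell(2\ell+1)$ classes $P_1,\dots,P_\chi$ according to $b-a$ and $a\bmod(2\ell+1)$. Within a class, the intervals $[a,b]$ are disjoint. By Fact 5, the number $Z_j$ of inverted pairs in $P_j$ satisfies
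$$\log\mathbb E\,e^{\theta Z_j}\le|P_j|\,p(e^\theta-1)\le\theta(p+\xi/3)|P_j|.$$

If a long pair $(a,b)$ is inverted, then each candidate strictly between $a$ and $b$ is inverted with at least one of them. Hence $L_b+R_a>2\ell$, so $L_b>\ell$ or $R_a>\ell$. The number of inverted long pairs of $P$ is thus at most $Z_L+Z_R$, where
$$Z_L=\sum_bL_b\mathbf 1[L_b>\ell],\qquad Z_R=\sum_aR_a\mathbf 1[R_a>\ell].$$
These sums range over the distinct larger and smaller members, respectively, of pairs in $P$. Each sum has at most $|P|$ independent terms. Therefore
$$\log\mathbb E\,e^{\theta Z_L}\le|P|\sum_{j>\ell}(\phi e^\theta)^j\le\theta\xi|P|/3,$$
and likewise for $Z_R$. Hölder's inequality with equal exponents, applied to $Z_1,\dots,Z_\chi,Z_L,Z_R$, proves the lemma with $\lambda=\theta/(\chi+2)$. ◀

Next, we define the event $\mathcal G$. Its last condition provides the distant samples that our adversary will use.

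▶ **Lemma 8.** *There are positive constants $k_0,c_1,C_1$ such that the event $\mathcal G$ consisting of the following conditions has probability $1-o(1)$.*

- **(G1)** *For every $T\subseteq[s]$ with $|T|\ge\gamma s$ and every set $P$ of at least $k_0$ pairs,*
$$\sum_{i\in T}|P\cap\mathrm{Inv}(X_i)|\le\frac{1-\kappa}{2}|P||T|.$$
- **(G2)** $\sum_i|D_i-\mu|\le C_1s\sqrt n$.
- **(G3)** *Every $i$ has $D_i\le\mu+C_1K$.*
- **(G4)** *At least $s^{0.9}$ indices $i$ have $D_i\ge\mu+c_1K$.*

**Proof.** Apply Lemma 7 with $\xi=\kappa/4$, so that $p+2\xi=(1-\kappa)/2$. Put $\nu=\lambda\xi\gamma$ and $k_0=\lceil2/\nu\rceil$. By Markov's inequality, fixed $T$ and $P$ violate (G1) with probability at most $e^{-\nu s|P|}$. Since $s\ge\log^2n$, we have $n^2e^{-\nu s}\le e^{-\nu s/2}$. So (G1) fails with probability at most
$$2^s\sum_{j\ge k_0}(n^2e^{-\nu s})^j\le2^{s+1}e^{-s}=o(1).$$

The variables $|D_i-\mu|$ are independent, with mean $O(\sqrt n)$ and variance $O(n)$. For large $C_1$, Chebyshev's inequality shows that (G2) fails with probability $O(1/s)$.

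Bernstein's inequality for $\sum_bL_b$ gives $\Pr[D_i>\mu+y]\le\exp(-\Omega(\min\{y^2/n,y\}))$. For $y=C_1K$ and large $C_1$, this is at most $s^{-2}$. A union bound gives (G3).

For (G4), divide $L_2,\dots,L_n$ into $g=\lfloor(\log s)/20\rfloor$ groups of nearly equal size. Each group sum has standard deviation $\Theta(\sqrt{n/g})$, and $n/g\to\infty$. A standard normal variable exceeds $1/4$ with probability greater than $0.4$. By the Berry–Esseen theorem, each group sum therefore exceeds its mean by a quarter of its standard deviation with probability at least $1/e$. All groups do so with probability at least $e^{-g}\ge s^{-1/20}$, and then $D_i\ge\mu+\Omega(\sqrt{ng})\ge\mu+c_1K$. The number of such indices $i$ is binomial with mean at least $s^{0.95}$, so a Chernoff bound gives (G4). ◀

**Proof of Theorem 6.** Assume $\mathcal G$. At least $s-z$ samples are untouched, so (G3) gives the bound for $\pi$.

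Now fix $\sigma$. Its $s-z$ nearest entries include at least $s-2z\ge\gamma s$ untouched samples. Let $T$ be their index set, and let $P=\mathrm{Inv}(\sigma)$. By (G2), the average of $D_i$ over $T$ is at least $\mu-C_1\sqrt n/\gamma$. The average of $|P|-2|P\cap\mathrm{Inv}(X_i)|$ over $T$ is at least $\kappa|P|-2k_0$. This follows from (G1) if $|P|\ge k_0$, and is immediate otherwise. A maximum is at least an average, so Equation 1 gives the lower bound for sufficiently large $C_2$.

Finally, by (G2), at most $C_1s/C_2$ indices have $D_i>\mu+C_2\sqrt n$. This is at most $z$ when $C_2\ge2C_1/\delta$. ◀

## 4 Hiding a Graph in the Outliers

We now construct the adversary. Set
$$k=\left\lfloor\frac{c_1K}{4+4/\kappa}\right\rfloor,\qquad \rho=\lceil\mu+C_2\sqrt n\rceil+2k.$$
Then $k=\Theta(K)$, $\sqrt n=o(k)$, $k=o(n)$, and $\rho=\Theta(n)$.

▶ **Theorem 9.** *Let $H=(V,E)$ be a graph, and let $t\le|V|$ and $\Delta$ be positive integers with*
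$$|V|+2|E|\le s^{0.9},\qquad \sqrt{2k\log s}\le\Delta\le\frac{k}{10},\qquad t\le\frac{k^2\log n}{3000\,\Delta^2}.\tag{2}$$
*A randomized polynomial-time adversary, given $H,t,\Delta$ and $\pi$, produces a corrupted sample $S$ such that, with probability $1-o(1)$:*

- *if $H$ has an independent set of size $t$, then $\mathsf{OPT}_\delta(S)\le\rho$;*
- *otherwise, $\mathsf{OPT}_\delta(S)\ge\rho+3\Delta$.*

*The $o(1)$ term is uniform in $H$, $t$ and $\Delta$.*

**Description of the adversary**

Let $w=\lceil n^{0.9}\rceil$. Draw a uniformly random matrix $U\in\{-1,1\}^{V\times[w]}$, independently of the samples. Column $j$ owns two pairs, which we call *switches*. Its first switch is $(4j-3,4j-2)$, and its second is $(4j-1,4j)$. Switches are disjoint pairs of adjacent candidates, so any set of them is the inversion set of a ranking. Also reserve two disjoint intervals $Q_1,Q_2$ of $\lfloor n/3\rfloor$ candidates each, outside $[4w]$.

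The adversary builds $|V|+2|E|$ *gadget rankings* from $\pi$.

- For each vertex $u$, the ranking $Y_u$ inverts both switches of column $j$ if $U_{uj}=1$, and neither otherwise. It also permutes $Q_1$ so that $d(\pi,Y_u)=\rho+18\Delta$.
- For each edge $\{u,v\}$, there are two rankings, $Y_{uv}$ and $Y_{vu}$. The ranking $Y_{uv}$ inverts the first switch of column $j$ exactly when $U_{uj}=-1$, and the second exactly when $U_{vj}=-1$. It also permutes $Q_2$ so that $d(\pi,Y_{uv})=\rho-12\Delta$.

Both prescribed distances are $\Theta(n)$, while the switches contribute at most $2w=o(n)$. Successive adjacent swaps in $Q_1$ or $Q_2$ can supply any number of inversions up to $\binom{\lfloor n/3\rfloor}{2}$. Hence the gadgets exist and can be built in polynomial time.

Put $m=t+2|E|$, which is at most $s^{0.9}$. The adversary sorts the samples by decreasing $D_i$ and acts as follows.

1. It keeps the first $m$ samples, which we call *distant*.
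2. It replaces the next $z$ samples by the gadgets and by $z-|V|-2|E|$ *fillers*, each equal to the reverse of $\pi$.
3. It keeps the remaining $s-z-m$ samples, which we call *ordinary*.

This is possible because $s^{0.9}\le z$ and $m+z\le s$. On the event $\mathcal G$, condition (G4) and Theorem 6 give
$$\begin{aligned}d(\pi,X)&\ge\mu+c_1K&&\text{for distant samples and fillers,}\\ d(\pi,X)&\le\mu+C_2\sqrt n&&\text{for ordinary samples.}\end{aligned}\tag{3}$$

**From an independent set to a center**

We first find $k$ columns that are biased in a prescribed set of rows and nearly balanced in all other rows.

▶ **Lemma 10.** *Assume (2), and fix $I\subseteq V$ with $|I|=t$. With probability $1-o(1)$, there is $J\subseteq[w]$ with $|J|=k$ such that the sums $y_u=\sum_{j\in J}U_{uj}$ satisfy*
$$|y_u-10\Delta|\le\Delta\quad(u\in I),\qquad |y_u|\le\Delta\quad(u\notin I).$$

**Proof.** Let $\eta=10\Delta/k\le1$. By (2), $\eta^2t\le(\log n)/30$. Let $\mathcal Q$ be the product distribution on $\{-1,1\}^V$ whose coordinates have mean $\eta$ on $I$ and mean $0$ elsewhere. Its density with respect to the uniform distribution is $f(x)=\prod_{u\in I}(1+\eta x_u)$. We have
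$$\mathbb E_{\mathcal Q}[f^2]=\mathbb E_{\mathrm{unif}}[f^3]=(1+3\eta^2)^t\le n^{1/10}.$$
By Markov's inequality, $\mathcal Q(f>n^{1/3})\le n^{-17/30}$.

Mark the columns of $U$ independently. A column with value $x$ is marked with probability $f(x)/n^{1/3}$ if $f(x)\le n^{1/3}$, and is left unmarked otherwise. Each column is marked with probability at least $n^{-1/3}/2$. The expected number of marked columns is therefore at least $n^{17/30}/2$. Since $k=O(\sqrt{n\log n})$, at least $k$ columns are marked with probability $1-o(1)$. Condition on this, and let $J$ index the first $k$ of them.

These columns are independent, and each is distributed as $\mathcal Q$ conditioned on $f\le n^{1/3}$. Their joint distribution is within total variation distance $kn^{-17/30}=o(1)$ of $\mathcal Q^k$.

Under $\mathcal Q^k$, the mean of $y_u$ is $10\Delta$ for $u\in I$ and $0$ otherwise. By Hoeffding's inequality, $y_u$ deviates from its mean by more than $\Delta$ with probability at most $2e^{-\Delta^2/(2k)}\le2/s$. A union bound over the at most $s^{0.9}$ vertices finishes the proof. ◀

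▶ **Lemma 11.** *Assume $\mathcal G$. If $I$ is an independent set of size $t$ for which the conclusion of Lemma 10 holds, then $\mathsf{OPT}_\delta(S)\le\rho$.*

**Proof.** Let $\sigma$ invert both switches of each column in $J$, and no other pair. Then $d(\pi,\sigma)=2k$, so (3) puts every ordinary sample within distance $\rho$ of $\sigma$. Equation 1 gives
$$d(\sigma,Y_u)=\rho+18\Delta-2y_u,\qquad d(\sigma,Y_{uv})=\rho-12\Delta+y_u+y_v.$$
For $u\in I$ we have $y_u\ge9\Delta$, so $d(\sigma,Y_u)\le\rho$. Every edge has at most one endpoint in $I$, so $y_u+y_v\le12\Delta$ and $d(\sigma,Y_{uv})\le\rho$. The ball of radius $\rho$ around $\sigma$ thus contains at least $(s-z-m)+t+2|E|=s-z$ entries. ◀

**From a center to an independent set**

The converse must apply to every ranking, including those that invert pairs other than switches.

▶ **Lemma 12.** *Assume $\mathcal G$. If some ranking $\sigma$ has $\mathtt{Obj}_\delta(S,\sigma)<\rho+3\Delta$, then $H$ has an independent set of size $t$.*

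**Proof.** Call an entry *covered* if its distance from $\sigma$ is less than $\rho+3\Delta$. At least $s-z$ entries are covered.

Since $\sqrt n=o(k)$ and $\Delta\le k/10$, we have $\rho+3\Delta\le\mu+3k$. Theorem 6 then gives $d(\pi,\sigma)\le4k/\kappa$. By (3) and the choice of $k$, every distant sample and every filler is at distance at least
$$\mu+c_1K-4k/\kappa\ge\mu+4k$$
from $\sigma$, and is not covered. There are only $s-z-m$ ordinary samples, so at least $m$ gadgets are covered.

Consider an edge $\{u,v\}$ and the four rankings $Y_u,Y_v,Y_{uv},Y_{vu}$. Each switch is inverted by exactly two of them. A pair inside $Q_1$ or $Q_2$ is inverted by at most two, and no other pair is inverted by any. Summing Equation 1 over these four rankings gives
$$\sum_Yd(\sigma,Y)\ge\sum_Yd(\pi,Y)=2(\rho+18\Delta)+2(\rho-12\Delta)=4(\rho+3\Delta).$$
Hence at least one of the four is not covered.

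Let $W$ be the set of vertices $u$ for which $Y_u$ is covered, and let $r$ be the number of uncovered edge gadgets. Each edge inside $W$ has an uncovered gadget of its own, so $W$ spans at most $r$ edges. Counting the covered gadgets gives $|W|+2|E|-r\ge m$, that is, $|W|-r\ge t$. Deleting one endpoint of each edge inside $W$ leaves an independent set of size at least $t$. ◀

**Proof of Theorem 9.** The event $\mathcal G$ has probability $1-o(1)$. If $H$ has an independent set of size $t$, fix one before drawing $U$ and apply Lemmas 10 and 11. Otherwise, apply Lemma 12. ◀

## 5 Completing the Proof of Theorem 1

It remains to choose $\Delta$ and to turn a 3-coloring instance into a graph satisfying (2).

**Proof of Theorem 1.** Set
$$\Delta=\left\lceil\max\{\varepsilon\rho,\sqrt{2k\log s}\}\right\rceil,\qquad t^*=\left\lfloor\frac{k^2\log n}{3000\,\Delta^2}\right\rfloor,\qquad g=\left\lfloor\frac{\log_3s}{10}\right\rfloor.$$
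If $c$ is small enough, then $\Delta\le k/10$, and in particular $t^*\to\infty$. Moreover,
$$\frac{k^2}{\Delta^2}=\Omega\left(\min\left\{\frac{\log s}{\varepsilon^2n},\frac{K}{\log s}\right\}\right).$$
Hence there is a constant $c_3\in(0,1]$, independent of $c$, such that $N(n):=c_3\tau\log n$ satisfies
$$N(n)\le gt^*\qquad\text{and}\qquad N(n)\le s^{2/3}.$$

Let $\Gamma$ be a graph with $h$ vertices and edges in total, where $h$ is large. Choose the least sufficiently large $n$ with $N(n)\ge h$. By regularity, $N(n)\le5N(n-1)<5h$.

Divide the vertices of $\Gamma$ into $t\le t^*$ nonempty groups of size at most $g$. If some group has no proper 3-coloring, reject. Otherwise, let $H$ have one vertex for each proper 3-coloring of each group. Join two vertices if they color the same group, or if they give the same color to the two ends of an edge of $\Gamma$. Then $H$ has an independent set of size $t$ exactly when $\Gamma$ is 3-colorable.

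Each group contributes at most $3^g\le s^{0.1}$ vertices. Each group, and each edge of $\Gamma$, accounts for at most $s^{0.2}$ edges of $H$. Therefore
$$|V|+2|E|\le5hs^{0.2}\le5s^{13/15}\le s^{0.9},$$
and (2) holds.

Suppose that an algorithm as in the statement exists. Take $\pi$ to be the identity, draw the Mallows samples, and run the adversary of Theorem 9. Since $\phi$ is rational, Fact 5 lets us compute $\mu$ and draw the samples, up to total variation error $o(1)$, in time $\mathrm{poly}(n)$. Run the algorithm on $S$ and $\pi$. Accept exactly when its output $\sigma$ satisfies $\mathtt{Obj}_\delta(S,\sigma)<\rho+3\Delta$.

If $\Gamma$ is 3-colorable, then with probability at least $2/3-o(1)$ the output has objective value at most $(1+\varepsilon)\rho\le\rho+\Delta$, and we accept. Otherwise, we accept with probability $o(1)$.

Since $\tau\to\infty$ and $c_3\tau\log n<5h$, we have $\log n=o(h)$. The total running time is thus
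$$\mathrm{poly}(n)+O(n^{c\tau})\le2^{o(h)}+O(e^{5ch/c_3}).$$
For sufficiently small $c$, this contradicts randomized ETH. Note that $\tau\to\infty$ does hold: its first term is at least $(\log s)/c^2$, and its third is at least $(\log n)^{1/3}$. ◀

▶ **Remark 13.** If $s\ge n$ and $\varepsilon=n^{-\beta}$ for a fixed rational $\beta>1/2$, then $N(n)=n^{\Omega(1)}$, and the reduction runs in time polynomial in $h$. A polynomial-time algorithm for this accuracy would thus imply $\mathsf{NP}\subseteq\mathsf{BPP}$. In particular, the scheme of [2] for outliers cannot be made fully polynomial unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 6 Nearly Matching Algorithms

In this section, we prove Theorem 2. The objective value of a given ranking is easy to compute, so it suffices to produce a short list containing a good solution.

**Listing the hidden ranking**

▶ **Lemma 14.** *Assume $\mathcal G$. Given any corruption $S$, a randomized polynomial-time algorithm outputs a list that contains $\pi$ with probability $1-o(1)$.*

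**Proof.** Call a pair *unreliable* if more than a fraction $(1-\kappa)/2$ of the untouched samples invert it. By (G1), fewer than $k_0$ pairs are unreliable.

Draw $r=\lceil6\kappa^{-2}\log n\rceil$ entries of $S$ with replacement, and form their majority tournament. With probability at least $2^{-r}$, all the drawn entries are untouched. Conditioned on this, Hoeffding's inequality shows that any other pair is inverted by at least half of them with probability at most $e^{-r\kappa^2/2}\le n^{-3}$. Hence, with probability at least $2^{-r-1}$, the tournament differs from $\pi$ on fewer than $k_0$ pairs.

List every ranking obtained by reversing fewer than $k_0$ arcs of the tournament. Repeat this $n2^r=\mathrm{poly}(n)$ times. ◀

**Approximating all distance vectors**

The next lemma makes no probabilistic assumption.

▶ **Lemma 15.** *Given rankings $\pi,Y_1,\dots,Y_s$ with $s\le n^B$, and $\eta\in(0,1]$, one can compute in time $n^{O(\eta^{-2}\log^5n)}$ a list with the following property. For every ranking $\sigma$, some listed ranking $\sigma'$ satisfies*
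$$|d(\sigma',Y_i)-d(\sigma,Y_i)|\le\eta\,d(\pi,\sigma)\qquad\text{for all }i.$$

The algorithm combines partial solutions on longer and longer intervals of candidates. It keeps one partial solution for each short *signature*. Signatures are defined so that exchanging partial solutions with equal signatures changes every distance only slightly.

As before, name the candidates so that $\pi$ is the identity. A *placement* of an interval $A$ is a map $x:A\to[n]$, not necessarily injective. Define
$$u_a(x)=|x_a-a|,\qquad \|x\|=\sum_{a\in A}u_a(x),\qquad \mathrm{Inv}(x)=\{(a,b)\in A^2:a<b,\ x_a>x_b\}.$$
Let $\omega_i(e)=-1$ if $Y_i$ inverts the pair $e$, and $\omega_i(e)=1$ otherwise. Put $F_i(x)=\sum_{e\in\mathrm{Inv}(x)}\omega_i(e)$.

For a placement $x$ of $[n]$, sort the candidates by $x_a$, breaking ties according to $\pi$. The resulting ranking has inversion set $\mathrm{Inv}(x)$, so its distance to $Y_i$ is $d(\pi,Y_i)+F_i(x)$. Conversely, a ranking $\sigma$ arises from the placement $x$ that maps each candidate to its rank. This placement has $\|x\|\le2d(\pi,\sigma)$, since an adjacent swap moves two candidates by one position each [9].

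We will use a simple count. For nonnegative numbers $v_a$ and $\alpha>0$,
$$\#\{a<b:\ b-a\le\alpha(v_a+v_b)\}\le4\alpha\sum_av_a.\tag{4}$$
To see this, charge each pair to a member with the larger value. The pairs charged to $a$ have their other member within $2\alpha v_a$ of $a$. An inverted pair satisfies $b-a\le u_a(x)+u_b(x)$, so (4) gives $|\mathrm{Inv}(x)|\le4\|x\|$.

*Sketches.* Set $\zeta=\eta/(272\lceil\log_2n\rceil)$ and $q=\lceil2\zeta^{-2}\log(4sn^2)\rceil$. Consider a nonempty set $Z$ and at most $sn^2$ functions with values in $[-1,1]$. By Hoeffding's inequality and a union bound, there is a sequence $e_1,\dots,e_q\in Z$ such that each of these functions $f$ satisfies
$$\Big|\sum_{e\in Z}f(e)-\frac{|Z|}{q}\sum_{j=1}^qf(e_j)\Big|\le\zeta|Z|.$$
The *sketch* of $Z$ consists of $|Z|$ and the lexicographically first such sequence. The sketch of the empty set is $0$. If two sets have the same sketch for the same functions, their sums differ by at most $2\zeta|Z|$ for each function.

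*Signatures.* For a placement $x$ of $A=[l,r]$, the *type* of $a\in A$ is
$$\big(\lfloor\log_2(a-l+1)\rfloor,\ \lfloor\log_2(r-a+1)\rfloor,\ \lfloor\log_2u_a(x)\rfloor\big),$$
where the last entry is $-\infty$ if $u_a(x)=0$. The first two entries are monotone in $a$, so there are $O(\log^2n)$ types. If $a$ under $x$ has the same type as $a'$ under $y$, then
$$u_{a'}(y)\le2u_a(x)\qquad\text{and}\qquad |a-b|\le2|a'-b|\ \text{ for every }b\notin A.\tag{5}$$

For a type $\theta$, let $Z_\theta(x)$ be the set of all $(a,x_a)$ with $a$ of type $\theta$. For $i\in[s]$, $b\notin A$ and $j\in[n]$, define a function $f_{i,b,j}$ on $A\times[n]$. Its value at $(a,j')$ is the $\omega_i$-weight of the pair $\{a,b\}$ if placing $a$ at $j'$ and $b$ at $j$ inverts that pair, and is $0$ otherwise. The *signature* of $x$ consists of:

- the number $\|x\|$;
- the sketch of $\mathrm{Inv}(x)$ for the functions $\omega_i$;
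- for each type $\theta$, the sketch of $Z_\theta(x)$ for the functions $f_{i,b,j}$.

An interval has at most $n^{O(q\log^2n)}$ signatures. A signature can be computed by exhaustive search in time $n^{O(q)}$.

▶ **Claim 16.** *Let $x$ be a placement of $[n]$. Obtain $x'$ by replacing the restrictions of $x$ to some disjoint intervals by placements with the same signatures. Then $\|x'\|=\|x\|$, and $|F_i(x')-F_i(x)|\le136\zeta\|x\|$ for every $i$.*

**Proof.** The norms agree because signatures record them. Put $v_a=u_a(x)+u_a(x')$, and call a pair *close* if $|a-b|\le4(v_a+v_b)$. By (4), there are at most $32\|x\|$ close pairs.

Perform the replacements one at a time, and consider the step for an interval $A$. The contribution to $F_i$ of the pairs inside $A$ changes by at most $2\zeta|\mathrm{Inv}(x|_A)|\le8\zeta\|x|_A\|$.

Next, fix a type $\theta$ and a candidate $b\notin A$, currently placed at $j\in\{x_b,x'_b\}$. The pairs joining $b$ to members of type $\theta$ contribute the sum of $f_{i,b,j}$ over $Z_\theta$. This sum changes by at most $2\zeta|Z_\theta|$. It is zero both before and after the step, unless some $a'$ of type $\theta$ under $y\in\{x,x'\}$ is inverted with $b$. In that case, (5) shows that every $a$ of type $\theta$ under $x$ satisfies
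$$|a-b|\le2|a'-b|\le2(u_{a'}(y)+v_b)\le4(v_a+v_b).$$
So all $|Z_\theta|$ of these pairs are close. Consequently, the contribution of the pairs with exactly one member in $A$ changes by at most $2\zeta$ times the number of close pairs of that kind.

Each close pair is counted in at most two steps. The total change is therefore at most $8\zeta\|x\|+2\zeta\cdot2\cdot32\|x\|=136\zeta\|x\|$. ◀

**Algorithm 1** ListByIntervals.

1. Halve $[n]$ recursively to form a binary tree of intervals of depth $\lceil\log_2n\rceil$.
2. At each leaf, keep all $n$ placements.
3. At each internal node, form all unions of one kept placement from each child. Keep one union for each signature that occurs.
4. Return the rankings obtained by sorting the placements kept at the root.

**Proof of Lemma 15.** Algorithm 1 runs in time $n^{O(q\log^2n)}=n^{O(\eta^{-2}\log^5n)}$.

Start with the placement $x$ of $\sigma$, and process the tree one depth at a time, from the bottom. When an internal node is reached, the restrictions of the current placement to its children are kept placements. Its own restriction therefore has the signature of a kept placement. Substitute these kept placements at all internal nodes of the current depth.

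By Claim 16, each round preserves the norm and changes each $F_i$ by at most $136\zeta\|x\|$. We end with a placement kept at the root. The total error is at most $136\zeta\lceil\log_2n\rceil\cdot2d(\pi,\sigma)=\eta\,d(\pi,\sigma)$. ◀

**Proof of Theorem 2.** Assume $\mathcal G$, and assume that the list $\mathcal L$ from Lemma 14 contains $\pi$. Let $\sigma^*$ be an optimal center with outliers. Theorem 6 gives, for some constant $C_3$,
$$\mathsf{OPT}_\delta(S)\ge\mu/2,\qquad \mathtt{Obj}_\delta(S,\pi)\le\mathsf{OPT}_\delta(S)+O(K),\qquad d(\pi,\sigma^*)\le C_3K.$$

For part 1, return the best member of $\mathcal L$. Its relative error is $O(K/\mu)=O(\sqrt{\log s/n})$.

For part 2, try every sequence of at most $C_3K$ adjacent swaps on every member of $\mathcal L$, and return the best result. There are $n^{O(K)}$ choices.

For part 3, apply Lemma 15 around each member of $\mathcal L$, with the entries of $S$ as $Y_1,\dots,Y_s$ and with $\eta=\min\{1,\varepsilon\mu/(2C_3K)\}$. Some listed ranking has all its distances within $\varepsilon\mu/2$ of those of $\sigma^*$. Its objective value is at most $\mathsf{OPT}_\delta(S)+\varepsilon\mu/2\le(1+\varepsilon)\mathsf{OPT}_\delta(S)$, so we return the best listed ranking. In the stated range of $\varepsilon$, we have $\eta^{-2}=O(\log n/(\varepsilon^2n))$, which gives the running time. ◀

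## 7 Conclusion

For fixed model parameters and the sample sizes considered here, the guarantee of [2] for outliers can be strengthened to $\varepsilon=O(\sqrt{\log s/n})$ in polynomial time. Under randomized ETH, it cannot be strengthened by more than a further constant factor. For $s\ge n$, our bounds also determine the exponent of the running time below this threshold. They are tight up to a constant factor for $\varepsilon\le(\log n/n)^{3/4}$, and up to a factor $O(\log^4n)$ in the intermediate range.

Closing this last gap is one open problem, and finding the exact trade-off for small $s$ is another. Our adversary also relies on choosing which honest samples to remove. We do not know whether the threshold is the same for an adversary who can only add rankings.
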